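# Exact learning curves of high order Support Vector Machines in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic learning curves of hard margin Support Vector Machines are determined for realizable tasks in an input space of fixed dimension $N$, without any Gaussian approximation of the features. A polynomial machine with $D$ features, trained on $M$ examples of a generic rule, has a generalization error asymptotic to $A/M$. We prove that $A/D\to1$ as the order of the machine grows, uniformly over rules, input densities and normalizations. This is twice the replica value $0.5005$. For Gibbs learning the same ratio never exceeds $2/3$, so maximizing the margin is worse than choosing an error-free student at random. For the Gaussian kernel of any sufficiently large fixed width, and a generic closed algebraic decision surface of degree $r$, we obtain the learning curve with its exact constant:
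$$\mathbb E\,\epsilon_g\sim\frac{r}{(N-1)!}\,\frac1M\left(\frac{2\log M}{\log\log M}\right)^{N-1}.$$

## I. Introduction

A Support Vector Machine (SVM) maps its inputs to a large feature space and selects the separating hyperplane of maximal margin. Two basic questions are how many of the features have to be paid for with examples, and how much is gained by maximizing the margin.

Statistical Mechanics answers both when the features are Gaussian. With $D$ features and $M\gg D$ examples, the maximal margin student has error $0.5005\,D/M$ [1]. This lies between the Bayes value $0.442\,D/M$ and the value $0.625\,D/M$ of Gibbs learning, in which an error-free student is drawn at random [2]. It is half of Vapnik's upper bound, the fraction of support vectors [3].

Following Dietrich, Opper and Sompolinsky [4], Risau-Gusman and Gordon [5] studied quadratic SVMs of finite size by treating their features as independent Gaussians. They recovered the asymptote $0.500489\,D/M$ for every teacher and every normalization, and expected a cascade of learning regimes at higher orders. The Gaussian theory has since been proved, extended and partly corrected in limits where the input dimension diverges [6,7].

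Less is known in fixed dimension. Worst case bounds for the SVM are sharp up to constant factors [8,9]. Ikeda [10] pointed out that the geometry of the teacher polynomial can reduce the effective dimension, and derived upper bounds. For the Gaussian kernel there are upper bounds on rates [11]. The scaling theory of Paccolat, Spigler and Wyart [12] treats kernels with a cusp and excludes the Gaussian one.

In the present paper we show that machines of high order in fixed dimension obey a different law. The number of support vectors is the number of active features that remain independent *on the decision surface*. Each of them costs a full $1/M$ of error, so Vapnik's bound becomes an equality. The reason is that one close pair of patterns of opposite classes forces the margin far below the typical fluctuation of the student. We prove this for polynomial SVMs and for the Gaussian kernel, which contains all orders at once.

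We also bound the Bayes and Gibbs constants for every regular task. Amari [13] showed that the information gained from an example is asymptotically the number of parameters divided by $M$. The inequalities of Haussler, Kearns and Schapire [14] turn this into the upper bound $1/(2\log2)\simeq0.72$ per parameter. We obtain the intervals $[0.392,1/2]$ and $[0.588,2/3]$. The suspicion that the SVM may be a poor representative of the version space motivated Bayes point machines [15]; here the loss is proved and quantified.

Section II introduces the model and a linear program on the decision surface. The results are stated and proved in section III and discussed in section IV. Section V concludes.

## II. The model

The patterns $x^1,\dots,x^M$ are independent, with density $p$ on $\mathbb R^N$, $N\ge2$. We put $n=N-1$. The class of $x$ is $y=\operatorname{sign}q(x)$, where the *teacher* $q$ is a polynomial of degree $r$. The decision surface is $\Sigma=\{q=0\}$.

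Given a Hilbert space of functions, the SVM selects the function $f$ of least norm with $y^\mu f(x^\mu)\ge1$ for all $\mu$. The $M_{SV}$ patterns with equality are the support vectors. The generalization error $\epsilon_g$ is the probability that $yf(x)\le0$ for a new pattern. There are multipliers $\alpha_\mu\ge0$, vanishing off the support vectors, such that
$$\langle f,\varphi\rangle=\sum_\mu\alpha_\mu y^\mu\varphi(x^\mu)\quad\text{for all }\varphi,\qquad \sum_\mu\alpha_\mu=\|f\|^2.\tag{1}$$

The SVM of order $k$ uses the space $\mathcal P_k$ of polynomials of degree at most $k$, of dimension $D=\binom{N+k}N$. Normalizing its features amounts to choosing a Euclidean norm on $\mathcal P_k$. The features $a^{|\beta|}x^\beta/\sqrt{\beta!}$, with *normalizing factor* $a$, give
$$\|F\|_a^2=\sum_ja^{-2j}\|F_j\|_*^2,\qquad \Big\|\sum_\beta c_\beta x^\beta\Big\|_*^2=\sum_\beta\beta!\,c_\beta^2,\tag{2}$$
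where $F_j$ is the homogeneous part of degree $j$. The Gaussian kernel $e^{-a^2|x-x'|^2/2}$ corresponds to the functions $f=wF$, with $w(x)=e^{-a^2|x|^2/2}$, $\|f\|=\|F\|_a$, and no bound on the degree.

We call the task *regular* if:

- $q$ is irreducible and $\inf(|q|+|\nabla q|)>0$;
- $p$ is bounded, decays faster than every power, and is continuous at almost every point of $\Sigma$;
- the measure $\nu=p\,dS/|\nabla q|$ on $\Sigma$ is not zero.

The first condition holds for almost every polynomial of given degree. In particular, with the Gaussian inputs of [5], almost every teacher that takes both signs is regular.

Since $q$ is irreducible, a polynomial that vanishes on a subset of $\Sigma$ of positive area is a multiple of $q$. The dimension $h(j)$ of the restriction of $\mathcal P_j$ to $\Sigma$ therefore satisfies, for $j\ge r$ and integers $t\ge1$,
$$h(j)=\binom{N+j}N-\binom{N+j-r}N,\qquad h(jt)\le N\,t^n\,h(j).\tag{3}$$
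Indeed, $h(j)$ is the sum of the $r$ largest numbers $\binom{n+i}n$ with $i\le j$. Hence $h(jt)\le rt^n\binom{n+j}n$, while $h(j)\ge\frac r{j+1}\binom{N+j}N\ge\frac rN\binom{n+j}n$. For fixed $r$ we have $h(j)\sim rj^n/n!$.

Fix $j\ge r$ and a complement $U$ of $q\mathcal P_{j-r}$ in $\mathcal P_j$, of dimension $h=h(j)$. Let $\Pi$ be a Poisson process of points $(z,\tau)\in\Sigma\times\mathbb R$ with intensity $\nu\otimes d\tau$ and classes $y=\operatorname{sign}\tau$. It describes the patterns for which $\tau=Mq(x)$ is of order one. Consider the linear program
$$\text{maximize }\kappa\text{ over }(u,\kappa)\in U\times\mathbb R,\qquad |\tau|+y\,u(z)\ge\kappa\ \text{ on }\Pi.\tag{4}$$
Limits of this kind are familiar for linear programming estimators [16]. The *version space* $V$ is the set of $u$ that are feasible with $\kappa=0$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

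We shall often use the following *covering property*, which follows from compactness of the unit sphere of $U$. There are finitely many open balls $B_i$ with $\nu(B_i)>0$, and signs $y_i$, such that each unit vector $u\in U$ satisfies $y_iu\le-c$ on some $B_i$.

**Lemma 1.** *Almost surely, (4) has a unique solution $(u_*,\kappa_*)$, with $\kappa_*>0$ and exactly $h+1$ active constraints. The constant $A_{SVM}=\mathbb E\int|u_*|\,d\nu$ satisfies*
$$\nu(\Sigma)\,\mathbb E\kappa_*\le h+1-A_{SVM}\le2\,\nu(\Sigma)\,\mathbb E\kappa_*.\tag{5}$$

*Proof.* If each $B_i$ carries a point of class $y_i$ with $|\tau|<cR$, then $V$ lies in the ball of radius $R$. Thus the radius of $V$ has an exponential tail. Each region $Z_R=\{|\tau|\le R(1+|z|)^j\}$ contains finitely many points. So only finitely many constraints matter, a solution exists, and $\kappa_*\ge\min|\tau|>0$.

The multipliers of (4) satisfy $\sum\lambda_i=1$ and $\sum\lambda_iy_i\varphi(z_i)=0$ for all $\varphi\in U$. Almost surely any $h$ of the evaluations at the points are linearly independent. Hence at least $h+1$ multipliers are positive, and this determines $u_*$. No $h+2$ constraints are active together, because the $|\tau|$ have densities.

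It follows that a point is active exactly when it violates the solution computed without it. The Mecke formula gives
$$h+1=\mathbb E\int\big[(\kappa_*-u_*)_++(\kappa_*+u_*)_+\big]\,d\nu .$$
The integrand lies between $|u_*|+\kappa_*$ and $|u_*|+2\kappa_*$. ∎

## III. Results

**Theorem 1 (polynomial SVMs).** *Consider a regular task and the SVM of order $k$. Let $M\to\infty$ in either of the following situations.*

*(i) The teacher has degree $r=k$ and the norm is any fixed Euclidean norm. Put $j=k$, so that $h=D-1$.*

*(ii) The density has compact support, $r\le j\le k$, and the norm is (2). Moreover $a\to0$, $Ma^{j-r}\to\infty$ and, if $j<k$, $Ma^{j+1-r}\to0$.*

*Then $M_{SV}=h+1$ with probability tending to one, $M\epsilon_g$ converges in law to $\int|u_*|\,d\nu$, and $M\,\mathbb E\epsilon_g\to A_{SVM}$. Furthermore*
$$0\le h+1-A_{SVM}\le C_N\,h^{N/(N+1)}(\log h)^N,\tag{6}$$
*where $C_N$ depends only on $N$.*

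For comparison, take a prior on the unit sphere of $\mathcal P_k$ whose density is continuous and positive at $q/\|q\|$, and condition it on making no training error. The Gibbs student is a sample from this posterior, and the Bayes student is its majority vote. The teacher remains fixed.

**Theorem 2 (Gibbs and Bayes learning).** *In situation (i), $M\,\mathbb E\epsilon_g$ converges to limits $A_G$ and $A_B$ for the Gibbs and Bayes students, and*
$$0.588\le\frac{A_G}{D-1}\le\frac23,\qquad 0.392\le\frac{A_B}{D-1}\le\frac12 .$$

Thus, as $k\to\infty$, the SVM makes at least $3/2-o(1)$ times as many errors as the Gibbs student and at least $2-o(1)$ times as many as the Bayes student, uniformly over regular tasks with $r=k$.

**Theorem 3 (Gaussian kernel).** *Let $q$ be irreducible of degree $r$, with $\Sigma$ nonempty and compact and $\nabla q\ne0$ on $\Sigma$. Assume that the leading form $Q=q_r$ has no critical point in $\mathbb C^N\setminus\{0\}$. Let $p$ be bounded, supported in a ball $\{|x|<R\}$, and bounded below near $\Sigma$. There is $a_0=a_0(q,R)>0$ such that, for each fixed $a\le a_0$, the SVM with kernel $e^{-a^2|x-x'|^2/2}$ satisfies*
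$$M\,\mathbb E\epsilon_g\sim h_M:=\frac r{(N-1)!}\left(\frac{2\log M}{\log\log M}\right)^{N-1},\qquad \frac{M_{SV}}{h_M}\to1\ \text{ in probability.}$$

The hypotheses on $q$ hold for every ellipsoid, and for almost every polynomial that has a positive definite leading form and takes negative values.

### A. Large training sets

We prove Theorem 1 except for (6). Let $\Pi_M=\{(x^\mu,Mq(x^\mu))\}$, and let $\nu_s=p\,dS/|\nabla q|$ on $\{q=s\}$. By the coarea formula, $\Pi_M$ has intensity $\nu_{\tau/M}(dx)\,d\tau$.

A level set of $q$ has area $O(\rho^n)$ in a ball of radius $\rho$. Hence, as $s\to0$, $\nu_s\to\nu$ weakly with all moments bounded. The part of $Z_R$ where $|\tau|\ge cM$ has $|x|\ge cM^{1/j}$ and vanishing intensity. We may therefore couple the processes so that almost surely, for every integer $R$, the points of $\Pi_M$ in $Z_R$ converge to those of $\Pi$.

Let $f_M$ be the SVM. The polynomial $(Mq+u_*)/(\kappa_*-o(1))$ is feasible, and $\|u_*\|=o(M\|q\|)$ in both situations. Thus
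$$\|f_M\|\le(1+o(1))\,M\|q\|/\kappa_* .\tag{7}$$

If $f_M/b_M\to f\in\mathcal P_j$ with $b_M>0$, then $yf(z)\ge0$ on $\Pi$. By the covering property, $q$ divides $f$.

In situation (ii), (7) bounds the part of degree $i$ of $f_M$ by $(1+o(1))Ma^{i-r}\|q_r\|_*/\kappa_*$. This is $o(M)$ for $i>r$ and $o(1)$ for $i>j$. If $f_M/M$ were unbounded, a normalized limit would be a nonzero multiple of $q$ of degree less than $r$, which is impossible.

So in both situations, along subsequences, $f_M/M\to\gamma q$ with $|\gamma|\le1/\kappa_*$. Write
$$f_M=Mq\,g_M+u_M+o(1),\qquad g_M\in\mathcal P_{j-r},\quad g_M\to\gamma,\quad u_M\in U .$$
In situation (i), $g_M$ is a constant and the last term is absent. The constraints and the covering property bound $u_M$. Any limit $u$ satisfies $\gamma|\tau|+yu(z)\ge1$ on $\Pi$, which forces $\gamma>0$. Then $(u/\gamma,1/\gamma)$ is feasible for (4) and $1/\gamma\ge\kappa_*$, so it equals $(u_*,\kappa_*)$. The coarea formula now gives $M\epsilon_g\to\int|u_*|\,d\nu$.

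For large $M$, only the $h+1$ points that are active in (4) can be support vectors. By (1), the weights $\lambda_\mu=\alpha_\mu/\|f_M\|^2$ sum to one and satisfy
$$\Big|\sum_\mu\lambda_\mu y^\mu\varphi(x^\mu)\Big|\le\frac{\|\varphi\|}{\|f_M\|}\to0\qquad(\varphi\in U).$$
Since any $h$ evaluations are independent, all $h+1$ weights are eventually positive.

Convergence of the mean follows from the argument of [8]. Split the training set into $2D$ nearly equal blocks. The SVM is determined by at most $D$ patterns, so it equals the SVM of some $D$ blocks and makes no error on the others. Hence $\mathbb P(\epsilon_g>s)\le4^D(1-s)^{D\lfloor M/2D\rfloor}$, and $M\epsilon_g$ is uniformly integrable.

### B. Collapse of the margin

By (5), inequality (6) follows from
$$\nu(\Sigma)\,\mathbb E\kappa_*\le C\,h^{N/(N+1)}(\log h)^N .\tag{8}$$
In this subsection constants depend only on $N$. We may assume that $h$ is large, since (5) bounds the left side by $h+1$. We only use the points above a compact set $S\subset\Sigma$ that carries at least half of $\nu$. We restrict $\nu$ to $S$ and rescale $\tau,u,\kappa$ so that $\nu(S)=1$.

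**Choice of weights.** Put $d_i=h(ji)$, and let $t$ be an odd integer in $[\log h,\log h+2]$. For a positive continuous function $W$ on $S$, let $K_W(z)$ be the diagonal of the reproducing kernel of $\mathcal P_{jt}$ in $L^2(W^{1-2t}\nu)$. The map $W\mapsto K_W^{1/2t}$ contracts the distance $\sup|\log(W/W')|$ by the factor $1-1/2t$. Let $W$ be its fixed point. This is a Lewis weight, constructed as in [17].

Let $\Psi_i(z)$ be the vector of values of an orthonormal basis of $E_i=W^{-i}\mathcal P_{ji}$ in $L^2(W\nu)$. Then
$$|\Psi_t|\equiv1,\qquad\int W\,d\nu=d_t,\qquad\int|\Psi_{t+1}|^2\,W\,d\nu=d_{t+1}.$$

**Step 1: an envelope for the version space.** Let $L=C\log h$ with $C$ large. We claim that with probability at least $0.9$,
$$|u|\le CLW\ \text{ on }S,\quad\text{for all }u\in V.\tag{9}$$

The points $z_i$ with $|\tau|\le LW(z)$ form a Poisson process of intensity $2LW\nu$, with independent fair classes. With high probability their number $J$ is at most $4Ld_t$, and $\sum_i\Psi_t(z_i)\Psi_t(z_i)^T\succeq L\,I$. The second statement is the matrix Chernoff bound [18], whose failure probability here is at most $2d_te^{-cL}$.

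On this event, the orthogonal projection $P$ of $\mathbb R^J$ onto the sampled values of $E_t$ has diagonal at most $1/L$. By Hoeffding's inequality, $\max_i|(Py)_i|\le1/2$ except with probability $2Je^{-L/8}$. The numbers $\lambda_i=1-y_i(Py)_i$ then lie in $[1/2,3/2]$, and $\sum_i\lambda_iy_i\varphi(z_i)=0$ for all $\varphi\in E_t$.

We now take powers, as in the construction of polynomial meshes [19]. For $u\in V$, the function $\varphi=(u/LW)^t$ belongs to $E_t$. Since $t$ is odd, it satisfies $y_i\varphi(z_i)\ge-1$. The linear relation then gives $\sum_i|\varphi(z_i)|\le4J$. Therefore $\sup|\varphi|\le\|\varphi\|_{L^2(W\nu)}\le4J$. Taking $t$-th roots proves (9), because $\log J\le Ct$ by (3).

**Step 2: close points have proportional values.** Let $\angle(z,z')$ be the angle between the lines spanned by $\Psi_{t+1}(z)$ and $\Psi_{t+1}(z')$. Put $G=W|\Psi_{t+1}|$. The Cauchy–Schwarz inequality gives $\int G\,d\nu\le d_{t+1}$.

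If $|u|\le W$, the function $\varphi=(u/W)\,\langle\Psi_t(\cdot),\Psi_t(z)\rangle$ lies in the unit ball of $E_{t+1}$. It equals $u(z)/W(z)$ at $z$, and its value at $z'$ is a fixed multiple of $u(z')$. Projecting $\Psi_{t+1}(z)$ on the line of $\Psi_{t+1}(z')$ gives a number $\lambda(z,z')$, independent of $u$, with
$$|u(z)-\lambda(z,z')\,u(z')|\le G(z)\,\angle(z,z').\tag{10}$$

**Step 3: there are few distinct directions.** Let $\theta=h^{-1/(N+1)}$ and $s=\lceil\theta^{-1}\log(4h^2)\rceil$. Consider at most $h^2$ points with mutual angles larger than $\theta$. Following the rank method of [20], apply the polynomial $T_s(\cdot/\cos\theta)/T_s(1/\cos\theta)$ to each entry of the Gram matrix of their normalized vectors $\Psi_{t+1}$. Here $T_s$ is the Chebyshev polynomial.

Since $T_s(1/\cos\theta)\ge e^{s\theta}/2$, the new matrix has unit diagonal and other entries at most $1/(2h^2)$ in modulus. It is therefore invertible.

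All powers in $T_s$ have the parity of $s$. So, after the row of $z$ is multiplied by $(W^{t+1}|\Psi_{t+1}|)^s(z)$, each column consists of values of a polynomial of degree at most $j(t+1)s$. By (3), the number of points is at most
$$B=d_{(t+1)s}\le C\,h\,\theta^{-n}(\log h)^{2n}.$$
For large $h$ we have $B<h^2$, so no larger separated set exists. Hence $S$ splits into at most $B$ cells of angular diameter at most $2\theta$.

**Step 4: one pair limits the margin.** The set $\{G\le2d_{t+1}\}$ has measure at least $1/2$. By the birthday bound, with probability at least $0.9$ two points above this set with $|\tau|,|\tau'|\le C\sqrt B$ share a cell. Choose such a pair without looking at the classes. With conditional probability at least $1/2$ we have $yy'\lambda(z,z')\le0$. These events and (9) hold together with probability at least $1/3$.

In that case either $\kappa_*\le|\tau'|$, or $y'u_*(z')>0$. In the latter case (9) and (10) give $yu_*(z)\le CL\theta d_{t+1}$. Either way,
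$$\kappa_*\le\kappa_0:=C\sqrt B+CL\theta d_{t+1}\le C\,h^{N/(N+1)}(\log h)^N .$$

Finally, $\Pi$ is the union of $i$ independent processes whose intensity is smaller by the factor $i$. By scaling, each of them forces $\kappa_*\le i\kappa_0$ with probability at least $1/3$. Thus $\mathbb P(\kappa_*>i\kappa_0)\le(2/3)^i$. This proves (8) and completes the proof of Theorem 1. ∎

### C. Gibbs and Bayes learning

Let $V_M$ be the set of $u\in U$ for which $Mq+u$ makes no training error. By the covering property, its radius exceeds $R$ with probability at most $Ce^{-cR}$, for $R\le cM$. When the radius is at most $R$, every error-free student is a positive multiple of some $Mq+u$ with $u\in V_M$. All these students then agree with the teacher outside a set of probability $CR/M$. This gives uniform integrability.

In the coupling of subsection A, the posterior of $u$ converges to the uniform law on $V$. Therefore
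$$A_G=\mathbb E\int|u(z)|\,d\nu,\qquad A_B=\mathbb E\int|\operatorname{med}u(z)|\,d\nu,$$
where $u$ is uniform on $V$ and the median is taken given $V$.

The hyperplanes $\{u:\tau+u(z)=0\}$ form a stationary process in $U$, and $V$ is the cell of the origin. Translating this process shows that $(V,u)$ and $(V-u,-u)$ have the same law. In expectations we may thus replace the teacher by an independent uniform point of $V$. If $F_z$ is the distribution function of $u(z)$ given $V$, we obtain
$$A_G=\mathbb E\iint2F_z(1-F_z)\,d\tau\,d\nu,\qquad A_B=\mathbb E\iint\min(F_z,1-F_z)\,d\tau\,d\nu .\tag{11}$$

We next derive Amari's identity [13] in this setting:
$$h=\mathbb E\iint H(F_z)\,d\tau\,d\nu,\qquad H(s)=-s\log s-(1-s)\log(1-s).\tag{12}$$
Let $I(V)$ be the decrease of $\log\operatorname{vol}V$ caused by one more point, integrated against $\nu\otimes d\tau$. By the symmetry just used, $\mathbb EI(V)$ is the right side of (12).

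The variable $\log\operatorname{vol}V$ is integrable. Indeed, the radius of $V$ has an exponential tail, and the distance from $0$ to its boundary is exponentially distributed. At intensity $s\,\nu\otimes d\tau$ the cell has the law of $V/s$, and $I(V/s)=I(V)/s$. Adding points as $s$ goes from $1$ to $2$ gives $h\log2=\int_1^2\mathbb EI(V)\,ds/s$, which is (12).

Since $V$ is convex, $u(z)$ has a log-concave density. Its value $J(s)$ at the $s$-quantile is therefore a concave function on $(0,1)$. Put $v(s)=1/J(s)+1/J(1-s)$. The three integrals over $\tau$ in (11) and (12) are the integrals of $2s(1-s)$, $s$ and $H(s)$ against $v(s)\,ds$ on $(0,1/2]$.

On this interval $v$ is nonincreasing, being convex and symmetric about $1/2$. The function $sv(s)$ is nondecreasing, because $J$ is concave and positive. The ratio $s/H(s)$ is increasing by concavity of $H$. So is $s(1-s)/H(s)$, whose reciprocal $-\frac{\log s}{1-s}-\frac{\log(1-s)}s$ is convex and symmetric.

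By Chebyshev's covariance inequality, the ratios of the first two integrals to the third lie between their values for $v=1/s$ and for $v=1$. For $v=1$ they are $2/3$ and $1/2$. For $v=1/s$ they are $3/(4Z)$ and $1/(2Z)$, where
$$Z=\int_0^{1/2}\frac{H(s)}s\,ds=\log2+\frac{\pi^2}{12}-\frac{(\log2)^2}2=1.2753\ldots$$
Together with (11) and (12), this proves Theorem 2. ∎

### D. The Gaussian kernel: three lemmas

From now on the hypotheses of Theorem 3 hold, and $\|\cdot\|_\Sigma$ is the supremum norm on $\Sigma$. Put $m=2\log M/\log\log M$. Then $C^m=M^{o(1)}$, and $\sqrt{\lfloor sm\rfloor!}=M^{s+o(1)}$ for fixed $s>0$. For $b\le1$, the norm $\|F\|_b$ controls $F$ and its derivatives on the ball $|x|\le R$, where
$$|F_j|\le\|F_j\|_*\frac{R^j}{\sqrt{j!}},\qquad|F_{>j}|\le C\,\|F\|_b\,\frac{(bR)^j}{\sqrt{j!}} .\tag{13}$$

**Lemma 2.** *Let $j\ge1$, and let $\varphi\in\mathcal P_j$ have $\|\varphi\|_\Sigma=1$.*

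*(a) The tangential gradient of $\varphi$ on $\Sigma$ is at most $Cj$.*

*(b) Some polynomial in $\mathcal P_j$ that equals $\varphi$ on $\Sigma$ has coefficients at most $C^j$.*

*(c) For $L\ge0$, the set $\{z\in\Sigma:|\varphi(z)|\le e^{-Lj}\}$ has area at most $Ce^{-cL}$.*

*Proof.* Part (a) is the theorem of Bos, Levenberg, Milman and Taylor for smooth compact algebraic submanifolds [21].

For the rest we use Sadullaev's theorem [22]. If $K$ and $K'$ are compact subsets of an irreducible complex algebraic variety, and $K$ is not pluripolar in it, then $\sup_{K'}|\varphi|\le C^j\sup_K|\varphi|$. The complex zero set of $q$ is irreducible, since $q$ is irreducible over $\mathbb R$ and has a regular real zero. Any closed coordinate ball of $\Sigma$ may serve as $K$.

For (b), choose coordinates in which $q$ is monic of degree $r$ in $x_N$. Replace $\varphi$ by its remainder $\sum_{i<r}c_i(x')x_N^i$, which still lies in $\mathcal P_j$. Over a small polydisc where the $r$ roots of $q$ are distinct, Sadullaev's bound and the Vandermonde system give $|c_i|\le C^j$. Cauchy's estimates then bound the coefficients.

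For (c), cover $\Sigma$ by finitely many analytic coordinate balls. On each of them $|\varphi|\ge C^{-j}$ at some point, while $|\varphi|\le C^j$ on a larger complex ball. Apply Cartan's minimum modulus lemma on each real line through that point, and integrate in polar coordinates. ∎

The next lemma shows that a kernel expansion which is small on $\Sigma$ is close to a multiple of the teacher. Its constants depend only on $q$ and $R$.

**Lemma 3.** *There is $b\in(0,1]$ such that the following holds for all small enough $a\le b$. Let $F=\sum_\mu\alpha_\mu y^\mu e^{a^2x\cdot x^\mu}$, with $\alpha_\mu\ge0$ and $|x^\mu|\le R$. Then there is $\gamma\ge0$ such that, for every $j\ge1$,*
$$\|F-\gamma q\|_b\le Ca^2\gamma+C^j\sqrt{j!}\,\|F\|_\Sigma+C2^{-j}\|F\|_a .$$

*Proof.* We use the calculus of the norm $\|\cdot\|_*$ from [23]. Multiplication by a polynomial $P$ is adjoint to $P(\partial)$, and
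$$\|g\|_*^2=\pi^{-N}\!\int_{\mathbb C^N}|g|^2e^{-|z|^2},\qquad\|Pg\|_*^2=\sum_\beta\frac1{\beta!}\big\|(\partial^\beta P)(\partial)\,g\big\|_*^2 .$$
Let $g$ be homogeneous of degree $j$. The first formula gives $\|Pg\|_*\le C(j+1)^{i/2}\|g\|_*$ for fixed $P$ homogeneous of degree $i$. Apply the second formula to $Q$ and to each $\partial_iQ$:
$$\|Qg\|_*^2\ge\sum_i\|(\partial_iQ)(\partial)g\|_*^2\ge\sum_i\|(\partial_iQ)\,g\|_*^2-C(j+1)^{r-2}\|g\|_*^2 .$$
Since $|\nabla Q(z)|\ge c|z|^{r-1}$ on $\mathbb C^N$, this gives $\|Qg\|_*^2\ge c(j+1)^{r-1}\|g\|_*^2$ for large $j$. The same holds for bounded $j$ by injectivity. Hence
$$\|g\|_*+\sum_{i<r}\|q_ig\|_*\le C\|Qg\|_*.\tag{14}$$

*Division by $q$.* Let $\Lambda$ be the orthogonal projection onto the multiples of $Q$, taken degree by degree. Put $\Gamma F=(q-Q)g$ when $\Lambda F=Qg$. The operator $\Gamma$ lowers degrees, so by (14) its norm for $\|\cdot\|_b$ is at most $Cb$. Fix $b$ so that this is at most $1/2$.

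The remainder $\mathcal R=(I-\Lambda)(I+\Gamma)^{-1}$ has norm at most $2$. It annihilates multiples of $q$, because $(I+\Gamma)Qg=qg$. Applying Lemma 2(b) to $F_{\le j}$, and using (13), we get
$$\|\mathcal RF\|_b\le C^j\sqrt{j!}\,\|F_{\le j}\|_\Sigma+2(a/b)^j\|F\|_a\le C^j\sqrt{j!}\,\|F\|_\Sigma+(Ca)^j\|F\|_a .\tag{15}$$

*The multiples of $Q$.* Put $\gamma=a^{2r}\sum_\mu\alpha_\mu|q(x^\mu)|/\|Q\|_*^2$. For $g$ homogeneous of degree $j$, the identity $\langle F,qg\rangle_a=\sum_\mu\alpha_\mu|q(x^\mu)|g(x^\mu)$ reads
$$\langle F_{j+r},Qg\rangle_*=-\sum_{i=1}^ra^{2i}\langle F_{j+r-i},q_{r-i}g\rangle_*+\gamma\|Q\|_*^2\,a^{2j}\,\bar g,$$
where $\bar g$ is a weighted average of the $g(x^\mu)$.

For $j=0$ the last term is $\langle\gamma Q,Qg\rangle_*$. For $j\ge1$ it is at most $C\gamma(a^2R)^j\|Qg\|_*/\sqrt{j!}$. Since $\Lambda q=Q$, using (14) and summing over degrees gives
$$\|\Lambda(F-\gamma q)\|_b\le Ca^2(\|F\|_b+\gamma).\tag{16}$$

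Finally, $X=(I+\Gamma)^{-1}(F-\gamma q)$ satisfies $X=\mathcal RF+\Lambda(F-\gamma q)-\Lambda\Gamma X$. Hence
$$\|F-\gamma q\|_b\le3\|\mathcal RF\|_b+3\|\Lambda(F-\gamma q)\|_b.$$
Insert (15) and (16), and take $a$ small. ∎

The support vectors depend on the data, so we need an interpolation estimate that holds for all subsets of the nearby patterns at once. A *Lagrange polynomial* of a finite set equals $1$ at one of its points and $0$ at the others.

**Lemma 4.** *Fix $\eta\in(0,1/4)$. Take $K=\lfloor m^n(\log m)^4\rfloor$ independent points on $\Sigma$ with uniformly bounded densities. With probability tending to one, every subset of at most $s_-=h(\lfloor(1-2\eta)m\rfloor)$ of these points has Lagrange polynomials of degree at most $(1-\eta)m$ that are bounded on $\Sigma$ by $M^{o(1)}$.*

*Proof.* Fix a small $\delta>0$. For $s\le K$, let $j=j(s)\le Cs^{1/n}$ be the least positive degree with $h(j)\ge s$, and put $L=C_\delta\log(e^nK/s)$.

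Let $\Psi(z)$ list an orthonormal basis of $\mathcal P_j$ in $L^2(\Sigma)$, divided by a common factor so that $\sup_\Sigma|\Psi|=1$. By Lemma 2(a) this factor is at most $Cj^{n/2}$. So $\|v\cdot\Psi\|_\Sigma\ge C^{-j}$ for every unit vector $v$.

*Most of each subset is well conditioned.* Scan a fixed subset $S$ of $s$ indices. Accept a point if its vector $\Psi$ is at distance at least $e^{-Lj}$ from the span of those already accepted. By Lemma 2(c), each rejection has conditional probability at most $Ce^{-cL}$. The probability that some subset of size $s$ has more than $\delta s$ rejections is therefore at most
$$(eK/s)^s\,2^s\,(Ce^{-cL})^{\delta s}\le(s/eK)^s,$$
if $C_\delta$ is large. The sum over $s$ is $O(1/K)$, and we exclude this event.

The accepted vectors span a volume at least $e^{-Ljs}$. Delete, one at a time, any vector within $e^{-Lj/\delta}$ of the span of the others. Each deletion multiplies the volume by at least $e^{Lj/\delta}$, and volumes are at most $1$. So there are at most $\delta s$ deletions. We are left with $S'\subset S$, with $|S\setminus S'|\le2\delta s$, whose Lagrange polynomials have degree at most $j$ and norm at most $e^{Lj/\delta}$.

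*The remaining points are treated recursively.* For $z\in S'$, multiply its Lagrange polynomial for $S'$ by its Lagrange polynomial for $(S\setminus S')\cup\{z\}$. For $z\in S\setminus S'$, take its Lagrange polynomial for $S\setminus S'$, and cancel its values on $S'$ with the polynomials just built.

Let $d(s)$ and $\lambda(s)$ be the resulting bounds on the degree and on the logarithm of the norm, for sets of size at most $s$. With $s'=\lfloor2\delta s\rfloor+1$ and $d(1)=\lambda(1)=0$,
$$d(s)\le j(s)+d(s'),\qquad\lambda(s)\le C_\delta\,s^{1/n}\log(e^nK/s)+2\lambda(s').$$
Either $s'=1$ or $s'\le4\delta s$. For small $\delta$ both recursions sum geometrically. They give $d(s_-)\le(1-2\eta+C\delta^{1/n})m\le(1-\eta)m$ and $\lambda(s_-)=O(m\log\log m)=o(\log M)$. ∎

### E. The Gaussian kernel: proof of Theorem 3

Fix $\eta\in(0,1/4)$ and put
$$\ell=\log m,\qquad T=m^n\ell^3,\qquad\xi=e^{-\ell^2},\qquad m_+=\lfloor(1+\eta)m\rfloor .$$
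For a point near $\Sigma$, let $z$ be its projection on $\Sigma$, and let $\tau$ now be $M$ times its signed distance to $\Sigma$. Consider three events.

- (E1) Every pattern is at distance at least $\xi/M$ from $\Sigma$.
- (E2) Every ball of $\Sigma$ of radius $c_0/m$ contains the projections of two patterns of each class with $|\tau|\le T$. Here $c_0$ is a small constant.
- (E3) There are two disjoint pairs of patterns such that each pair has opposite classes, $|\tau|\le m^{3n/4}\ell$, and projections within $m^{-3/2}$ of each other.

Union bounds show that (E1) and (E2) fail with probability $O(\xi)$. For (E3), take of order $m^{3n/2}$ disjoint balls of $\Sigma$ of diameter $m^{-3/2}$. The expected number that contain such a pair is of order $\ell^2$. By the second moment method, (E3) has probability tending to one.

Steps 1 and 2 use only one pattern of each class in (E2) and one pair in (E3). Their conclusions therefore survive the removal of any single pattern.

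**Step 1: location of the support vectors.** Write the SVM as $f=wF$. It has the form required by Lemma 3, and $yF\ge1$ at the patterns. Comparison with a multiple of $q$ gives $\|F\|_a\le CM/\xi$ on (E1). By (13), the polynomial $P=F_{\le m_+}$ is within $M^{-\eta/2}$ of $F$ on the ball. Let $G$ be the supremum of $|\nabla F|$ there.

Take a point of $\Sigma$ where $|P|$ is maximal. By (E2) there is a nearby pattern whose class is opposite to the sign of $P$ at that point. For small $c_0$, Lemma 2(a) gives
$$\|P\|_\Sigma\le\tfrac12\|P\|_\Sigma+GT/M+M^{-\eta/2}.$$
Since $|F|\ge1$ at that pattern, it follows that
$$G\ge cM/T,\qquad\|F\|_\Sigma+\|P\|_\Sigma\le CGT/M .\tag{17}$$

Apply Lemma 3 with $j=\lceil\sqrt m\rceil$. By (17), its last two terms are $o(G)$. As $G\le C\|F\|_b$, we obtain
$$G\le C\gamma,\qquad \|F/\gamma-q\|_b\le Ca^2+o(1).$$
Choose $a_0$ small. Then the normal derivative of $F$ lies in $[c\gamma,C\gamma]$ on a fixed tube around $\Sigma$, and $yF\ge c\gamma$ on the rest of the ball.

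Together with (17), this has two consequences. All support vectors satisfy $|\tau|\le C_1T$, for a constant $C_1$. Also, the set $\{|f|\le1\}$ has probability at most $C/\gamma$.

**Step 2: collapse of the margin.** The values of $F$ at a pair from (E3) differ by at least $2$. By (17) and Lemma 2(a), they differ by at most $C\gamma(m^{3n/4}\ell+m^{-1/2}T)/M+o(1)$. Hence, on (E1)–(E3),
$$M\int_{\{|f|\le1\}}p\,dx\le\frac{CM}\gamma\le Cm^{n-1/4}\ell^3 .\tag{18}$$

**Step 3: lower bound on $M_{SV}$.** With probability tending to one, at most $m^n\ell^4$ patterns have $|\tau|\le C_1T$. Given which patterns these are, their projections are independent with bounded density, so Lemma 4 applies to them.

Suppose that $M_{SV}\le s_-$. Let $\varphi$ be the Lagrange polynomial of the projected support vectors that equals $1$ at the one with the largest multiplier. Choose its representative by Lemma 2(b). Its gradient on the ball is then at most $M^{o(1)}$, and $\|\varphi\|_a\le M^{1-\eta+o(1)}$.

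The values of $\varphi$ at the support vectors differ from those at their projections by at most $M^{-1+o(1)}$. So (1), applied to $w\varphi$, gives
$$c\,\|F\|_a^2/s_-\le|\langle F,\varphi\rangle_a|\le\|F\|_a\,M^{1-\eta+o(1)} .$$
This contradicts $\|F\|_a\ge cG\ge cM/T$. Hence $M_{SV}>s_-$ with probability tending to one.

**Step 4: upper bound on $M_{SV}$.** Put $u=MP/\gamma$, $\kappa=M/\gamma$ and $\hat F=F/\gamma$. Let $\partial_\perp$ denote the normal derivative. Expanding the equation $F=y/w$ along the normal shows that, on (E1) and (E2), every support vector satisfies
$$|\tau-\psi_y(z)|\le\xi,\qquad\psi_\pm=\frac{\pm\kappa/w-u}{\partial_\perp\hat F}.\tag{19}$$
The parameters range over a deterministic set:
$$u\in\mathcal P_{m_+},\quad\|u\|_\Sigma\le CT,\quad0\le\kappa\le CT,\quad\|\hat F\|_b\le C,\quad\partial_\perp\hat F\ge c\ \text{ on }\Sigma .$$

The pairs $(\psi_+,\psi_-)$ have a $\xi$-net in the supremum norm of size $\exp[(1+o(1))h(m_+)\ell^2]$. Indeed, $(u,\kappa)$ needs $(CT/\xi)^{h(m_+)+1}$ points. By (13), $\hat F$ may be truncated at degree $O(\ell^2)$, so it needs only $\exp O(\ell^{2N+2})$ points.

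For a fixed element of the net, the probability that $s$ patterns satisfy (19) with tolerance $2\xi$ is at most $(C\xi)^s$. Take $s=s_+=\lceil(1+\eta)h(m_+)\rceil$. By a union bound, the following event fails with probability $O(\xi)$.

- (E4) For every admissible choice of the parameters, fewer than $s_+$ patterns satisfy (19).

On (E1), (E2) and (E4) we have $M_{SV}<s_+$. Since $h(j)\sim rj^n/n!$ and $\eta$ is arbitrary, Steps 3 and 4 prove that $M_{SV}/h_M\to1$ in probability.

**Step 5: the generalization error.** Let $f^{(\mu)}$ be the SVM trained without pattern $\mu$, and let $\epsilon$ be the error of $f^{(M)}$. Then $M\,\mathbb E\epsilon$ is the expected number of indices with $y^\mu f^{(\mu)}(x^\mu)\le0$. We call them leave-one-out errors.

*Lower bound.* Every support vector has $y^\mu f^{(\mu)}(x^\mu)\le1$. It is therefore a leave-one-out error or satisfies $|f^{(\mu)}(x^\mu)|\le1$. On (E1)–(E3), every $f^{(\mu)}$ obeys (18). By independence, the expected number of indices for which $f^{(\mu)}$ obeys (18) and $|f^{(\mu)}(x^\mu)|\le1$ is $o(m^n)$. By Step 3,
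$$M\,\mathbb E\epsilon\ge(1-o(1))\,s_- .$$

*Upper bound.* Let $\mathcal G_\mu$ be the event that the patterns other than $\mu$ satisfy (E1), (E2) and (E4). Suppose that $\mathcal G_\mu$ holds for some pattern $\mu$ at distance at least $\xi/M$ from $\Sigma$. Then the full set satisfies (E1) and (E2), and has at most $s_+$ support vectors. Leave-one-out errors are support vectors, and the expected number of closer patterns is $O(\xi)$. Thus
$$M\,\mathbb E[\epsilon\,1_{\mathcal G_M}]\le s_++O(\xi).$$

Outside $\mathcal G_M$ a crude bound suffices. With probability $1-O(M^{-2})$, all patterns have $|q|\ge M^{-3}$, and then $\|F\|_a\le CM^3$. By (13), $F$ is within $1/4$ of a polynomial $P$ of degree at most $4m$. The set $\{yP\le1/2\}$ contains every misclassified input and no training pattern. Sets of this form have VC dimension $O(m^N)$, so $M\epsilon\le Cm^N\log M$ with probability $1-O(M^{-2})$ [3].

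Since $\mathbb P(\mathcal G_M^c)=O(\xi)$ and $\xi m^N\log M\to0$, we conclude that $M\,\mathbb E\epsilon\le s_++o(1)$. Letting $\eta\to0$ and using $h_{M-1}\sim h_M$ completes the proof. ∎

## IV. Discussion

Theorem 1(i) confirms one prediction of [5] at every finite size: for a regular teacher of full degree, the asymptotic error does not depend on the normalization. The value of the constant, however, does not extend to high orders.

The proof shows which correlations are responsible. For algebraically independent features, the products of $t$ of them span a space of dimension about $D^t/t!$. On the decision surface, products of polynomial features span at most $Nt^nh$ dimensions. This slow growth forces some training patterns to have nearly parallel feature vectors. The margin is then negligible, and the student lies close to the boundary of the version space.

Theorem 1(ii) describes a cascade at finite size. With strong squeezing, the features of order $j>r$ become active at $M\approx a^{-(j-r)}$. Between these thresholds $M\,\mathbb E\epsilon_g$ has plateaus, of height close to $h(j)$ for large $j$. For a linear rule, $h(j)=\binom{N-1+j}{j}$. Squeezing thus postpones the cost of superfluous features but does not remove it.

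For the Gaussian kernel the cascade never ends, and the active order is $2\log M/\log\log M$. To leading order the error is independent of the input density, of the area of the decision surface and, in the stated range, of the kernel width. It depends on the task only through the dimension and the algebraic degree of the surface.

Several limitations should be stated. In Theorem 1 the limit $M\to\infty$ is taken before the order grows, and no rate in $M$ is given. The bound (6) is informative only for orders that are large compared with $N$, so it does not conflict with the simulations of [5] at $N=50$ and $k=2$. The crossover between the constants $0.5005$ and $1$ is not located. In Theorem 3 the convergence is slow, and narrow kernels, unbounded surfaces and non-algebraic surfaces are not covered.

## V. Conclusion

For the tasks considered here, the learning curve of a high order SVM in fixed dimension is obtained by counting the active polynomials on the decision surface and dividing by the number of examples. This gives the exact asymptotic error of the Gaussian kernel SVM for generic closed algebraic surfaces at large fixed width.

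For polynomial machines it also reverses the ranking found with Gaussian features. At high order, and for every regular teacher of full degree, the maximal margin student generalizes worse than a random error-free student. Its error is asymptotically at least twice that of the Bayes student.

## References

[1] M. Opper, W. Kinzel, J. Kleinz and R. Nehl, J. Phys. A 23, L581 (1990).

[2] M. Opper and D. Haussler, Phys. Rev. Lett. 66, 2677 (1991).

[3] V. Vapnik, *The Nature of Statistical Learning Theory* (Springer, 1995).

[4] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. 82, 2975 (1999).

[5] S. Risau-Gusman and M. B. Gordon, *Generalization properties of finite size polynomial Support Vector Machines*, arXiv:cond-mat/0002071.

[6] A. Montanari, F. Ruan, Y. Sohn and J. Yan, arXiv:1911.01544; A. Montanari, F. Ruan, B. Saeed and Y. Sohn, arXiv:2310.00176.

[7] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.

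[8] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, COLT (2020).

[9] S. Hanneke and A. Kontorovich, arXiv:2609.17845.

[10] K. Ikeda, *An asymptotic statistical theory of polynomial kernel methods*, Neural Comput. 16, 1705 (2004).

[11] I. Steinwart and C. Scovel, Ann. Statist. 35, 575 (2007).

[12] J. Paccolat, S. Spigler and M. Wyart, arXiv:2006.09754.

[13] S. Amari, *A universal theorem on learning curves*, Neural Networks 6, 161 (1993).

[14] D. Haussler, M. Kearns and R. Schapire, Machine Learning 14, 83 (1994).

[15] R. Herbrich, T. Graepel and C. Campbell, J. Mach. Learn. Res. 1, 245 (2001).

[16] K. Knight, *Limiting distributions of linear programming estimators*, Extremes 4, 87 (2001).

[17] M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, STOC (2015).

[18] J. A. Tropp, Found. Comput. Math. 12, 389 (2012).

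[19] T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg, Ann. Polon. Math. 106, 53 (2012).

[20] N. Alon, Combin. Probab. Comput. 18, 3 (2009).

[21] L. Bos, N. Levenberg, P. Milman and B. A. Taylor, Indiana Univ. Math. J. 44, 115 (1995).

[22] A. Sadullaev, *An estimate for polynomials on analytic sets*, Math. USSR Izv. 20, 493 (1983).

[23] D. J. Newman and H. S. Shapiro, Bull. Amer. Math. Soc. 72, 971 (1966).
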